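# The Stochastic Proximal Gradient Method on Infeasible Problems: Stationary Orbits and Almost Sure Asymptotics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stochastic proximal gradient method in a separable Hilbert space when the domains of the sampled functions need not have a common point. The iterates are compared with stationary orbits, the random counterparts of limit cycles. Suppose that the step size is constant and in the usual range, and that a bounded domain is drawn with positive probability. We prove, with no moment assumption, that stationary orbits exist and that the difference between the iterates and any such orbit converges weakly almost surely. This gives a random version of the Gubin–Polyak–Raik theorem.

For vanishing step sizes, under second moment and linear growth conditions, we identify two settings in which the method minimizes the expected cost over the stationary orbits of the random projections. In finite dimension, with a bounded domain as above and Robbins–Monro steps, the iterates approach the set of optimal orbits almost surely. In any dimension, they approach the optimal orbit in norm almost surely if a square integrable orbit exists, the smooth terms have a common modulus of strong convexity, and the steps are nonincreasing, nonsummable, and $O(1/n)$. The last condition cannot be relaxed among nonincreasing Robbins–Monro steps.

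## 1. Introduction

Let $H$ be a separable real Hilbert space and let $(K,\mathcal K,\mu)$ be a probability space. We consider convex programs whose data, including the constraints, are revealed by sampling.

**Problem 1.1.** Let $\beta>0$. For every $k\in K$, let $f_k\in\Gamma_0(H)$ and let $g_k\colon H\to\mathbb R$ be a convex function with a $\beta$-Lipschitzian gradient. The aim is to
$$\underset{x\in H}{\text{minimize}}\ \int_K\big(f_k(x)+g_k(x)\big)\,\mu(dk).$$

**Algorithm 1.2.** Let $x_0\in H$, let $(\gamma_n)$ be positive numbers, and let $(k_n)$ be independent random variables with law $\mu$. Iterate
$$x_{n+1}=\operatorname{prox}_{\gamma_nf_{k_n}}\big(x_n-\gamma_n\nabla g_{k_n}(x_n)\big).$$

Madariaga [16] proved, in Euclidean spaces and under second moment conditions, that these iterates converge almost surely to a solution when the subdifferentials $\partial f_k$ share one domain. Random constraint sets are treated in [4, 5, 17, 21], where they must intersect and be linearly regular. Weak almost sure convergence is obtained in [6] for operators with a common fixed point, and in [18] for the stochastic proximal point method on solvable problems.

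A user who only samples the constraints seldom knows whether they are compatible. If they are not, the results above do not apply, and with two disjoint closed constraint sets the iterates have no limit. We ask what the algorithm computes in this situation.

For periodic projections, the answer is the theorem of Gubin, Polyak, and Raik [12]: if one of finitely many closed convex sets is bounded, the iterates converge weakly to a cycle. To define the random analogue of a cycle, extend the samples to an independent sequence $(k_n)_{n\in\mathbb Z}$. A *stationary orbit* of a family of operators $(T_k)_{k\in K}$ is a process such that, for some measurable $\Psi$,
$$Y_n=\Psi(k_{n-1},k_{n-2},\ldots)\quad\text{and}\quad Y_{n+1}=T_{k_n}Y_n\quad\text{a.s.}\tag{1.1}$$
This leads to the following extension of Problem 1.1.

**Problem 1.3.** In Problem 1.1, suppose that $f_k=\iota_{C_k}+h_k$, where $C_k$ is a nonempty closed convex set and $h_k\colon H\to\mathbb R$ is continuous and convex. The aim is to minimize
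$$J(Y)=\mathsf E\big(g_{k_0}(Y_0)+h_{k_0}(Y_1)\big)$$
over the stationary orbits $Y$ of $(\operatorname{proj}_{C_k})_{k\in K}$.

If some point lies in almost every $C_k$, Proposition 3.3 shows that the stationary orbits are exactly such points. Problem 1.3 then reduces to Problem 1.1. Our two main results do not require this.

* Theorem 3.6 concerns random uniformly averaged operators, and hence constant steps in $]0,2/\beta[$. If an operator with bounded range is drawn with positive probability, a stationary orbit $Y$ exists and $x_n-Y_n$ converges weakly almost surely. If one only assumes that $Y$ exists, weak convergence holds in probability, and almost surely in finite dimension.
* Theorem 3.14 shows that Algorithm 1.2 with vanishing steps solves Problem 1.3 in the two settings described in the abstract. No constraint qualification is needed.

The closest earlier work is that of Hermer, Luke, and Sturm [13]. In Euclidean spaces, and assuming that an invariant measure exists, they prove convergence in distribution for random averaged operators and describe the ergodic measures as translates of one another. Theorem 3.6 describes the individual trajectories and needs no local compactness. Pathwise results of this kind are classical for maps that contract on average [10], which projections generally do not.

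Almost sure convergence for inconsistent families is obtained in [8, 16] by letting the relaxation parameters vanish. This replaces the projections by their mean, whereas here each sampled constraint is enforced exactly. The deterministic antecedent of Theorem 3.14 is Yamada's hybrid steepest descent method [22].

The proofs use Edelstein's asymptotic centers [11] (see [7] for centers in the study of isometric cocycles) and the time windows of the ODE method [15]. Section 2 fixes the notation and Section 3 contains the analysis. Sections 4 and 5 treat nonseparable classification and inconsistent feasibility.

## 2. Notation

We use the notation of [3]. In particular, $\Gamma_0(H)$ is the class of proper lower semicontinuous convex functions, $\iota_C$ is the indicator function of $C$, and $d_C$ is its distance function. The closed ball of center $0$ and radius $M$ is $B_M$. All functions, gradients, projections, and proximity operators indexed by $k$ are assumed jointly measurable in $(k,x)$.

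Fix an orthonormal basis $(w_i)_{i\ge1}$ of $H$ and set
$$\|x\|_w=\sum_i2^{-i}|\langle x,w_i\rangle|\le\|x\|,\qquad d^w(x,A)=\inf_{a\in A}\|x-a\|_w.$$
This norm induces the weak topology on bounded sets, and every $B_M$ is compact for it.

We work on $\Omega=K^{\mathbb Z}$ with the completed product measure $\mathsf P$. The coordinates are $(k_n)$, and $\mathcal F_n=\sigma(k_i:i<n)$. The shift $\theta$, defined by $k_n\circ\theta=k_{n+1}$, is mixing. Given a random variable $\xi$, we write $\xi_n=\xi\circ\theta^n$. A stationary orbit is identified with the $\mathcal F_0$-measurable variable $Y=Y_0$.

We use the following standard facts.

* **(F1)** A real random variable $\xi$ such that $\xi\circ\theta\le\xi$ a.s. is a.s. constant.
* **(F2)** If $U\colon H\to H$ is nonexpansive, then $\operatorname{Fix}U$ is closed and convex. If $u_j\rightharpoonup u$ and $u_j-Uu_j\to0$, then $u\in\operatorname{Fix}U$ [3, Chapter 4].
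* **(F3)** Let $S$ be nonempty, closed, and convex, and suppose that $(\|e_n-s\|)$ is nonincreasing for every $s\in S$. Then $\operatorname{proj}_Se_n$ converges strongly to a point $u$ [3, Proposition 5.7]. Every weak cluster point $v\in S$ of $(e_n)$ equals $u$, since $\langle e_n-\operatorname{proj}_Se_n,v-\operatorname{proj}_Se_n\rangle\le0$.
* **(F4)** (Lévy) If $(\mathcal G_n)$ is a filtration and $A_n\in\mathcal G_{n+1}$, then a.s. $\sum1_{A_n}<\infty$ if and only if $\sum\mathsf P(A_n\mid\mathcal G_n)<\infty$.
* **(F5)** Let $\varphi$ be a random convex function on $H$ with $\varphi(0)=0$ and an integrable Lipschitz constant on each ball. Then $\partial(\mathsf E\varphi)(u)$ consists of the vectors $\mathsf Eb$, where $b$ is a measurable selection of $\partial\varphi(u)$. This is [19, Theorem 1] applied to directional derivatives.

## 3. Convergence analysis

### 3.1. Stationary orbits

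**Assumption 3.1.** The mapping $(k,x)\mapsto T_kx$ is measurable and there exists $c>0$ such that, for all $k\in K$ and $x,y\in H$,
$$\|T_kx-T_ky\|^2\le\|x-y\|^2-c\|(x-T_kx)-(y-T_ky)\|^2.\tag{3.1}$$

**Assumption 3.2.** The range of $T_k$ is bounded with positive probability. We then fix $M_0$ such that $K_0=\{k:\operatorname{ran}T_k\subset B_{M_0}\}$ has measure $p>0$.

Assumption 3.1 is in force throughout this section. It holds for projections with $c=1$. For $0<\gamma<2/\beta$, it holds for $\operatorname{prox}_{\gamma f_k}\circ(\mathrm{Id}-\gamma\nabla g_k)$ with $c=1-\gamma\beta/2$ [3, Chapter 4]. Assumption 3.2 corresponds to the boundedness hypothesis of [12] and is used only where stated.

Set $Q_n=T_{k_{n-1}}\circ\cdots\circ T_{k_0}$ and $Q_0=\mathrm{Id}$.

**Proposition 3.3.** *The following are equivalent, and they hold under Assumption 3.2.*

*(a) There exists a stationary orbit.*

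*(b) The Markov chain $x_{n+1}=T_{k_n}x_n$ has an invariant probability measure.*

*(c) For some $M$, $\limsup_N N^{-1}\sum_{n<N}\mathsf P(\|Q_n0\|\le M)>0$.*

*If $Y$ is a stationary orbit, then the stationary orbits are the variables $Y+s$, where $s$ ranges over a deterministic closed convex set $S\ni0$. Under Assumption 3.2, $S\subset B_{2M_0}$.*

*Proof.* (a)⇒(b): The law of $Y$ is invariant because $k_0$ is independent of $Y$.

(b)⇒(c): Let $X$ have an invariant law $\pi$ and be independent of the samples. Since $\|Q_n0\|\le\|Q_nX\|+\|X\|$, we get $\mathsf P(\|Q_n0\|\le2M)\ge2\pi(B_M)-1$, which is positive for large $M$.

(c)⇒(a): We first construct a bounded random set which is forward invariant. The variable $v_m=T_{k_{-1}}\cdots T_{k_{-m}}0$ has the law of $Q_m0$, and $v_{m+1}\circ\theta=T_{k_0}v_m$. Set
$$\chi(t)=\min\{1,(M+1-t)_+\},\qquad G_N(\omega,z)=\frac1N\sum_{m<N}\chi(\|v_m(\omega)-z\|).$$
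Then $G_N(\omega,\cdot)$ is $1$-Lipschitzian and
$$G_N(\theta\omega,T_{k_0}z)\ge G_N(\omega,z)-1/N.$$
By (c), there is $\delta>0$ such that $\mathsf EG_N(\cdot,0)\ge2\delta$ along a subsequence.

Let $(z_i)$ be dense in $H$. The vectors $(2^{-i}G_N(\cdot,z_i))_i$ are bounded in $L^2(\Omega,\mathcal F_0;\ell^2)$. By weak compactness and Mazur's lemma, suitable convex combinations of the tails of our subsequence converge a.s. at every $z_i$, hence at every $z$. The limit $G$ is $\mathcal F_0$-measurable in $\omega$ and $1$-Lipschitzian in $z$. It satisfies $\mathsf EG(\cdot,0)\ge2\delta$ and, a.s., $G(\theta\omega,T_{k_0}z)\ge G(\omega,z)$ for all $z$.

The open set $A(\omega)=\{z:G(\omega,z)>\delta\}$ therefore satisfies $T_{k_0}A(\omega)\subset A(\theta\omega)$. It is nonempty with positive probability, hence a.s. by (F1). The values of $G(\omega,\cdot)$ at points with mutual distances greater than $2M+2$ sum to at most $1$. Thus $A(\omega)$ contains at most $1/\delta$ such points, so it is bounded.

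Let $a(\omega)$ be the first $z_i$ in $A(\omega)$ and set $q_m=T_{k_{-1}}\cdots T_{k_{-m}}(a\circ\theta^{-m})$. Then $q_m\in A$ a.s. and $q_{m+1}\circ\theta=T_{k_0}q_m$. The function
$$r(\omega,z)=\limsup_m\|q_m(\omega)-z\|^2$$
is continuous and strongly convex in $z$. Let $\rho(\omega)$ be its minimum and $Y(\omega)$ its unique minimizer. The variable $Y$ is $\mathcal F_0$-measurable, being the limit as $j\to\infty$ of the first $z_i$ with $r(\cdot,z_i)<\rho+1/j$. Nonexpansiveness gives
$$\rho(\theta\omega)\le r(\theta\omega,T_{k_0}Y(\omega))\le\rho(\omega).$$
By (F1), equality holds a.s. Uniqueness of the minimizer yields $Y\circ\theta=T_{k_0}Y$, which is (a).

Assumption 3.2 implies (c), since $\mathsf P(\|Q_n0\|\le M_0)\ge p$ for $n\ge1$.

Let $D$ be the difference of two stationary orbits. By (3.1), $\|D_1\|^2\le\|D_0\|^2-c\|D_1-D_0\|^2$. Then (F1) gives $D_1=D_0$ a.s., so $D$ is constant. Define the nonexpansive operators
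$$U_nu=T_{k_n}(Y_n+u)-Y_{n+1}.\tag{3.2}$$
Then $S=\{s:s\in\operatorname{Fix}U_0\text{ a.s.}\}$, which is closed and convex by (F2). Finally, for $s\in S$, both $Y_1$ and $Y_1+s$ lie in $B_{M_0}$ a.s. on $[k_0\in K_0]$. ∎

From now on, $Y$ is a stationary orbit, $S$ and $U_n$ are as above, and $\Xi$ is the support of the law of $Y$. Since $S$ is separable, we may discard an invariant null set and assume that $S\subset\operatorname{Fix}U_n$ and $Y_n\in\Xi$ for all $n$. For any $x\in H$, the sequence $e_n=Q_nx-Y_n$ satisfies $e_{n+1}=U_ne_n$ and
$$(\forall s\in S)\quad\|e_{n+1}-s\|^2\le\|e_n-s\|^2-c\|e_{n+1}-e_n\|^2.\tag{3.3}$$
We also have
$$Q_n(y+s)=Q_ny+s\quad\text{and}\quad Q_ny\in\Xi\quad\text{a.s.}\qquad(y\in\Xi,\ s\in S).\tag{3.4}$$
Indeed, $Y$ is independent of $Q_n$, so for fixed $s$ these properties hold for almost every $y$ under the law of $Y$. The set of such $y$ is closed, and hence contains $\Xi$.

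### 3.2. Constant step sizes

The first lemma says that, at most times, a slowly moving sequence is weakly close to $S$.

**Lemma 3.4.** *Let $M,\varepsilon>0$. There exist $m\in\mathbb N$, $\delta>0$, and an event $E$ with $\mathsf P(E)\ge1-\varepsilon$ having the following property. If $\theta^n\omega\in E$ and $(e_j)$ is any sequence in $H$ such that $\|e_n\|\le M$ and*
$$\|e_{j+1}-e_j\|+\|e_{j+1}-U_j(\omega)e_j\|<\delta\qquad(n\le j<n+m),$$
*then $d^w(e_n,S\cap B_M)\le\varepsilon$.*

*Proof.* Let $u\notin S$. For some $\eta>0$, $\mathsf P(\|u-U_0u\|>2\eta)>0$. By ergodicity, a.s. some $U_i$ with $i\ge0$ moves $u$ by more than $2\eta$. That operator has no fixed point within distance $\eta$ of $u$. Countably many such open balls cover $H\smallsetminus S$. Hence $\bigcap_{i\ge0}\operatorname{Fix}U_i=S$ a.s.

Let $E_m$ be the event that every $u\in B_M$ with $\max_{0\le i<m}\|u-U_iu\|<1/m$ satisfies $d^w(u,S\cap B_M)\le\varepsilon$. It is measurable because it suffices to test a countable dense subset of $B_M$. These events increase with $m$.

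If $\omega$ lies in no $E_m$, choose a violating point $u_m$ for each $m$. By (F2), a weak cluster point of $(u_m)$ belongs to $\bigcap_{i\ge0}\operatorname{Fix}U_i$, but it does not belong to $S$. Thus $\mathsf P(E_m)\to1$.

Take $E=E_m$ with $m$ large and $\delta=1/(2m^2)$. For a sequence as in the statement and $0\le i<m$,
$$\|e_n-U_{n+i}e_n\|\le\|e_n-e_{n+i+1}\|+\|e_{n+i+1}-U_{n+i}e_{n+i}\|+\|e_{n+i}-e_n\|<1/m.\qquad∎$$

The operators $U_n$ are dependent, and the times at which $\theta^n\omega\notin E$ may form long runs. To handle these runs we need an estimate that is uniform in the current state and involves only future samples. We obtain it by comparing two trajectories with a third one, which has a typical past.

**Lemma 3.5.** *Suppose that Assumption 3.2 holds and let $\varepsilon>0$. There exists $N$ such that, for all $x\in B_{M_0}$ and $y\in\Xi\cap B_{M_0}$,*
$$\mathsf P\Big(\min_{0\le i<N}d^w(Q_ix-Q_iy,S)\le\varepsilon\Big)\ge\frac12.$$

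*Proof.* Choose $M_1$ with $\mathsf P(\|Y\|>M_1)\le1/8$ and set $M=3M_0+M_1$. There exist a finite set $F\subset S$ and $0<\eta\le\min\{\varepsilon/2,1/8\}$ such that
$$v\in B_M\ \text{ and }\ \max_{s\in F}d^w(v+s,S)\le\eta\quad\Longrightarrow\quad\|v\|_w\le\varepsilon/2.\tag{3.5}$$
Otherwise, let $F$ increase to a dense subset of $S$ and let $\eta\downarrow0$. Weak compactness yields $v\ne0$ with $v+S\subset S$, which is impossible because $S$ is bounded.

Apply Lemma 3.4 with $(M,\eta)$ to obtain $m$, $\delta$, and $E$. Consider the sequences
$$(Q_iz-Y_i)_{i\ge0},\qquad z\in\{x\}\cup(y+F).$$
On $[\|Y\|\le M_1]$, (3.3) shows that each of them stays in $B_M$ and has at most $M^2/(c\delta^2)$ increments of norm at least $\delta$. Call $i$ exceptional if one of these increments has its index in $[i,i+m[$. The number of exceptional indices is at most
$$N_0=(1+\operatorname{card}F)\,mM^2/(c\delta^2).$$

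Fix $N\ge2N_0$. By Markov's inequality, with probability at least $3/4$, more than $N/2$ indices $i<N$ satisfy $\theta^i\omega\in E$. Hence, with probability at least $5/8$, we have $\|Y\|\le M_1$ and one of these indices is not exceptional.

At such an index, Lemma 3.4 gives $d^w(Q_ix-Y_i,S)\le\eta$. Together with (3.4), it also shows that $v=Q_iy-Y_i$ satisfies the hypothesis of (3.5). Therefore $d^w(Q_ix-Q_iy,S)\le\eta+\varepsilon/2\le\varepsilon$. ∎

**Theorem 3.6.** *Suppose that Assumption 3.1 holds and that $Y$ is a stationary orbit. Let $x_0\in H$ and iterate $x_{n+1}=T_{k_n}x_n$. There exists an $S$-valued random variable $u$ such that the following hold.*

*(i) For every $v\in H$, $\langle x_n-Y_n-u,v\rangle\to0$ in probability.*

*(ii) If $\dim H<\infty$, then $x_n-Y_n\to u$ a.s.*

*(iii) If Assumption 3.2 holds, then $x_n-Y_n\rightharpoonup u$ a.s.*

*(iv) The invariant probability measures of the chain are exactly the convolutions of the law of $Y$ with probability measures on $S$.*

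*Proof.* Set $e_n=x_n-Y_n$. By (3.3) and (F3), a.s. $\|e_n\|\le\|e_0\|$, $e_{n+1}-e_n\to0$, and $u=\lim\operatorname{proj}_Se_n$ exists.

(i): For all $M,\varepsilon>0$, Lemma 3.4 gives
$$\limsup_n\mathsf P\big(\|e_0\|\le M,\ d^w(e_n,S\cap B_M)>\varepsilon\big)\le\varepsilon.$$
Thus $1_{[\|e_0\|\le M]}d^w(e_n,S\cap B_M)\to0$ in probability. By a diagonal argument over $M\in\mathbb N$, every subsequence has a further subsequence along which, a.s., all weak cluster points lie in $S$. Along it, $e_n\rightharpoonup u$ a.s. by (F3). This proves (i).

(ii): A subsequence converges a.s. to $u$, and $(\|e_n-u\|)$ is nonincreasing.

(iii): Let $\varepsilon>0$, take $N$ from Lemma 3.5, and define
$$A_n=[d^w(e_n,S)>2\varepsilon]\in\mathcal F_n,\qquad A_n'=\Big[\min_{1\le i\le N}d^w(e_{n+i},S)\le\varepsilon\Big]\in\mathcal F_{n+N}.$$
On $[k_n\in K_0]$, we have $x_{n+1}\in B_{M_0}$ and $Y_{n+1}\in\Xi\cap B_{M_0}$. Both points are $\mathcal F_{n+1}$-measurable. They are then moved by the same operators, which are independent of $\mathcal F_{n+1}$. Lemma 3.5 yields
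$$\mathsf P(A_n\cap A_n'\mid\mathcal F_n)\ge\frac p2\,1_{A_n}.$$
Since $e_{n+1}-e_n\to0$, a.s. only finitely many of the events $A_n\cap A_n'$ occur. Applying (F4) along each residue class modulo $N$, we see that a.s. only finitely many $A_n$ occur. Hence $d^w(e_n,S)\to0$ a.s. As $S$ is weakly compact, it contains every weak cluster point of $(e_n)$, and (F3) concludes the proof.

(iv): The law of $Y+s$ is invariant for every $s\in S$, and so are mixtures of these laws. Conversely, let $\pi$ be invariant. The limit $u(x)=\lim\operatorname{proj}_S(Q_nx-Y_n)$ is jointly measurable in $(\omega,x)$. By (i), mixing, and dominated convergence,
$$\int e^{\mathrm i\langle x,v\rangle}\pi(dx)=\lim_n\int\mathsf Ee^{\mathrm i\langle Y_n+u(x),v\rangle}\pi(dx)=\mathsf Ee^{\mathrm i\langle Y,v\rangle}\int\mathsf Ee^{\mathrm i\langle u(x),v\rangle}\pi(dx).$$
Characteristic functionals determine Borel probability measures on $H$, so $\pi$ has the stated form. ∎

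**Corollary 3.7.** *In Algorithm 1.2, let $\gamma_n=\gamma\in\,]0,2/\beta[$ and suppose that $\operatorname{dom}f_k$ is bounded with positive probability. Then the operators $\operatorname{prox}_{\gamma f_k}\circ(\mathrm{Id}-\gamma\nabla g_k)$ have a stationary orbit $Y$, and $(x_n-Y_n)$ converges weakly a.s.*

The next example shows that Assumption 3.2 cannot be removed from Theorem 3.6(iii). Like [14], it uses many small rotations. Its operators are averaged, but we do not claim that they are projections.

**Example 3.8.** Let $H=\mathbb R\oplus\ell^2$ and let $o,o_1,o_2,\ldots$ be orthonormal in $\ell^2$. For $l\ge1$, set $m_l=2^{l+3}$, $\alpha_l=\pi/(2m_l)$, and $N_l=N_{l-1}+2m_l$, with $N_0=0$. Let $v_{l,0},\ldots,v_{l,2m_l}$ be equally spaced on the two quarter circles from $o_l$ to $o$ and from $o$ to $o_{l+1}$.

Set $V_0=\mathrm{Id}$. For $1\le t\le2m_l$, let $V_{N_l-t+1}$ be the projection onto the half-space
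$$\{u\in\ell^2:\langle u,v_{l,t-1}-(\cos\alpha_l)v_{l,t}\rangle\le0\}.$$
It is positively homogeneous, maps $v_{l,t-1}$ to $(\cos\alpha_l)v_{l,t}$, and fixes $o_j$ for all $j>l$. For $k,i\in\mathbb N$ and $\|u\|\le1$, define
$$T_k(2^{i+3},u)=\big(2^{\max\{i-1,N_k\}+3},V_iu\big).$$

On this domain, (3.1) holds with $c=1/2$. For equal first coordinates, this follows from the firm nonexpansiveness of $V_i$. Otherwise the first coordinates differ by some $d\ge8$, and
$$\|T_kx-T_ky\|^2+\tfrac12\|(x-T_kx)-(y-T_ky)\|^2\le\tfrac14d^2+\tfrac12d^2+6\le d^2.$$
Equivalently, $(3T_k-\mathrm{Id})/2$ is nonexpansive. Such a map has a nonexpansive extension to $H$ [20], so $T_k$ extends with (3.1) preserved.

On $K=\mathbb N$, let $\mu(\{k\ge l\})=q_l=2^{-l^2-6l}$. Since $\mathsf EN_{k_0}=\sum_{l\ge1}2m_lq_l<\infty$, the variable $I=\sup_{j\ge1}(N_{k_{-j}}-j+1)$ is a.s. finite. Thus $Y=(2^{I+3},0)$ is a stationary orbit.

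Start at $(8,o_1)$. In stage $l$, wait for an index at least $l$. Call the stage successful if this index equals $l$ and the next $2m_l$ indices are less than $l$. All stages succeed with probability at least
$$1-\sum_{l\ge1}(q_{l+1}/q_l+2m_lq_l)>1/2.$$
On this event, the second component passes through the directions $o_1,o,o_2,o,\ldots$, and its norm stays above $\prod_l(\cos\alpha_l)^{2m_l}>1/2$. Hence $(x_n-Y_n)$ does not converge weakly.

### 3.3. Vanishing step sizes

We now turn to Problem 1.3. Here $T_k=\operatorname{proj}_{C_k}$, so Assumption 3.2 means that $C_k$ is bounded with positive probability.

**Assumption 3.9.** The functions $k\mapsto g_k(0)$ and $k\mapsto h_k(0)$ are integrable. There exists $\ell\in L^2(\mu)$ such that, for all $k$, $x$, and $v\in\partial h_k(x)$,
$$d_{C_k}(0)\le\ell_k,\qquad\|\nabla g_k(0)\|\le\ell_k,\qquad\|v\|\le\ell_k+\beta\|x\|.$$
Moreover, $\sum\gamma_n=\infty$, $\sum\gamma_n^2<\infty$, and there is a stationary orbit $Y$ with $\mathsf E\|Y\|^2<\infty$.

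The requirement on $Y$ holds for feasible problems. It also follows from Assumption 3.2 and the bound on $d_{C_k}(0)$. To see this, let $R=\min\{i\ge1:k_{-i}\in K_0\}$. Since $\|T_kx\|\le\|x\|+\ell_k$,
$$\|Y\|\le\bar Y:=M_0+\sum_{i\ge1}\ell_{k_{-i}}1_{[R>i]}.\tag{3.6}$$
By independence,
$$\|\ell_{k_{-i}}1_{[R>\max\{i,l\}]}\|_{L^2}\le\|\ell\|_{L^2}(1-p)^{(\max\{i,l\}-1)/2}.$$
Hence $\bar Y\in L^2$, and $\|\bar Y1_{[R>l]}\|_{L^2}$ decays geometrically in $l$.

Assumption 3.9 is in force in this subsection. Let $(x_n)$ be generated by Algorithm 1.2 and set
$$e_n=x_n-Y_n,\qquad\Delta_n=e_{n+1}-e_n,\qquad L=2\ell_{k_0}+\beta(\|Y_0\|+\|Y_1\|),$$
$$\varphi(u)=g_{k_0}(Y_0+u)-g_{k_0}(Y_0)+h_{k_0}(Y_1+u)-h_{k_0}(Y_1),\qquad\Phi=\mathsf E\varphi.$$
The subgradients of $\varphi$ at $u$ have norm at most $L+2\beta\|u\|$. Since $L$ is square integrable, $\sum\gamma_n^2L_n^2<\infty$ a.s. For $s\in S$, $\Phi(s)=J(Y+s)-J(Y)$. Thus the solutions to Problem 1.3 are the orbits $Y+z$ with
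$$z\in Z:=\operatorname{Argmin}_S\Phi.$$

**Lemma 3.10.** *For all $n$ and all $s\in S$,*
$$\|e_{n+1}-U_ne_n\|\le\gamma_n(L_n+2\beta\|e_n\|),\tag{3.7}$$
$$\|e_{n+1}-s\|^2\le\|e_n-s\|^2-\tfrac12\|\Delta_n\|^2-2\gamma_n\big(\varphi_n(e_n)-\varphi_n(s)\big)+2\gamma_n^2(L_n+2\beta\|e_n\|)^2.\tag{3.8}$$

*Proof.* We drop the subscript $k_n$ and write $\gamma=\gamma_n$. If $v\in\partial h(Tx_n)$, then $Tx_n=\operatorname{prox}_{\gamma f}(x_n+\gamma v)$. Hence $\|x_{n+1}-Tx_n\|\le\gamma\|v+\nabla g(x_n)\|$. This gives (3.7), because $\|Tx_n\|\le\|Y_{n+1}\|+\|e_n\|$.

Set $y=Y_n+s$ and $y^+=Y_{n+1}+s=Ty$. The variational inequalities of the proximity operator and of the projection read
$$\langle x_{n+1}-x_n+\gamma\nabla g(x_n),x_{n+1}-y^+\rangle\le\gamma\big(h(y^+)-h(x_{n+1})\big),\qquad\langle y-y^+,x_{n+1}-y^+\rangle\le0.$$
Adding them, we get
$$\|e_{n+1}-s\|^2\le\|e_n-s\|^2-\|\Delta_n\|^2-2\gamma\big(\langle\nabla g(x_n),e_{n+1}-s\rangle+h(x_{n+1})-h(y^+)\big).$$
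Let $v'\in\partial h(Y_{n+1}+e_n)$. By convexity, the last bracket is at least
$$\varphi_n(e_n)-\varphi_n(s)+\langle\nabla g(x_n)+v',\Delta_n\rangle.$$
Since $\|\nabla g(x_n)+v'\|\le L_n+2\beta\|e_n\|$, Young's inequality yields (3.8). ∎

**Lemma 3.11.** *If $\dim H<\infty$ and Assumption 3.2 holds, then a.s.*
$$\sup_{x\in H}d_S(Q_nx-Y_n)\to0\quad\text{and}\quad\sup_{y\in\Xi}\|Q_ny-Y_n\|\to0.$$

*Proof.* Apply Theorem 3.6(ii) on a countable dense set of starting points. By nonexpansiveness, a.s. $Q_nx-Y_n$ converges to some $u(x)\in S$, uniformly for $x$ in bounded sets. By (3.4) and separability, $u(y)+S\subset S$ for every $y\in\Xi$. Since $S$ is bounded, $u(y)=0$.

This proves both claims with the suprema restricted to $B_{M_0}$. Let $t\ge0$ be the first time with $k_t\in K_0$. Then $Q_{t+1}H\subset B_{M_0}$ and $Q_{t+1}\Xi\subset\Xi\cap B_{M_0}$, so it remains to apply the restricted claims at $\theta^{t+1}\omega$. ∎

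Set $t_n=\sum_{i<n}\gamma_i$. Given $\tau>0$, let $n_j=\min\{n:t_n\ge j\tau\}$ and define the windows $I_j=[n_j,n_{j+1}[$. Then $\sum_{I_j}\gamma_n\to\tau$ and $\operatorname{card}I_j\to\infty$. We say that an integrable real variable $\xi$ *obeys the window law* if, for every $\tau>0$,
$$\sum_{n\in I_j}\gamma_n\xi_n\to\tau\,\mathsf E\xi\quad\text{a.s.}$$
We shall also use the condition
$$(\gamma_n)\text{ is nonincreasing and }\sup_nn\gamma_n<\infty.\tag{3.9}$$

**Lemma 3.12.** *An integrable real variable $\xi$ obeys the window law in each of the following cases.*

*(i) Condition (3.9) holds.*

*(ii) There are square integrable functions $\xi^{(l)}$ of $(k_{-l},\ldots,k_0)$ such that $\|\xi-\xi^{(l)}\|_{L^2}$ decays geometrically.*

*(iii) $\dim H<\infty$, Assumption 3.2 holds, and $\xi=F(k_0,Y)$. Here $F$ is measurable, continuous in its second variable, and satisfies $|F(k,y)|\le a_k+C\|y\|$ for some $a\in L^2(\mu)$ and $C\ge0$.*

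*Proof.* (i): By Birkhoff's theorem,
$$\varepsilon_j=\sup_{n\ge n_j}\frac1n\Big|\sum_{i<n}(\xi_i-\mathsf E\xi)\Big|\to0\quad\text{a.s.}$$
Summation by parts gives
$$\Big|\sum_{I_j}\gamma_n(\xi_n-\mathsf E\xi)\Big|\le\varepsilon_j\Big(2n_j\gamma_{n_j}+\sum_{I_j}\gamma_n\Big)\to0.$$

(ii): Let $\eta^{(l)}$ be the centered version of $\xi^{(l)}-\xi^{(l-1)}$, with $\xi^{(-1)}=0$. Shifts of $\eta^{(l)}$ that are more than $l$ apart are independent. Hence
$$\Big\|\sum_{I_j}\gamma_n(\xi_n-\mathsf E\xi)\Big\|_{L^2}\le\Big(\sum_{I_j}\gamma_n^2\Big)^{1/2}\sum_l\sqrt{2l+1}\,\|\eta^{(l)}\|_{L^2}.$$
The squares of these bounds are summable in $j$, so the centered window sums tend to $0$ a.s.

(iii): By (3.4), the sets $\Xi_m=T_{k_{-1}}\cdots T_{k_{-m}}\Xi$ a.s. decrease and contain $Y$. The diameter of $\Xi_m$ has the law of that of $Q_m\Xi$. By Lemma 3.11 and monotonicity, it tends to $0$ a.s.

On $[R\le m]$, let $\xi^{m,+}$ and $\xi^{m,-}$ be the supremum and the infimum of $F(k_0,\cdot)$ over $\Xi_m$. On $[R>m]$, set $\xi^{m,\pm}=\pm(a_{k_0}+C\bar Y)$. As in (3.6), $\Xi_m\subset B_{\bar Y}$ on $[R\le m]$. Thus
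$$\xi^{m,-}\le\xi\le\xi^{m,+},\qquad|\xi^{m,\pm}|\le a_{k_0}+C\bar Y.$$
For $l\ge m$, the variables $\xi^{m,\pm}1_{[R\le l]}$ depend only on $(k_{-l},\ldots,k_0)$, so (ii) applies to $\xi^{m,\pm}$. By dominated convergence, $\mathsf E\xi^{m,\pm}\to\mathsf E\xi$. The window law for $\xi$ follows by squeezing. ∎

Suppose that, for some constant $M$,
$$\limsup\|e_n\|<M\quad\text{a.s.}\tag{3.10}$$
We then set $\Lambda=L+2\beta M$ and $\lambda=\mathsf E\Lambda$. The function $\varphi$ is $\Lambda$-Lipschitzian on $B_M$. By (3.7), for large $n\le n'$,
$$(\forall s\in S)\quad\|e_{n'}-s\|\le\|e_n-s\|+\sum_{n\le i<n'}\gamma_i\Lambda_i.\tag{3.11}$$

**Lemma 3.13.** *Suppose that (3.9) and (3.10) hold. Let $\tau>0$ and $b\in L^2(\Omega;H)$. Then a.s.*
$$\sum_{I_j}\gamma_n\,d^w(e_n,S\cap B_M)\to0\quad\text{and}\quad\sum_{I_j}\gamma_n\langle b_n-\mathsf Eb,e_n\rangle\to0.$$

*Proof.* Sum (3.8) over $I_j$ with $s=0$, and use $|\varphi_n(e_n)|\le M\Lambda_n$ for large $n$. This shows that $D_j=\sum_{I_j}\|\Delta_n\|^2$ is a.s. bounded in $j$. In addition, $\gamma_n\Lambda_n\to0$ a.s.

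Let $\varepsilon>0$ and take $m$, $\delta$, and $E$ from Lemma 3.4. For large $j$, at most $4m(D_j+D_{j+1})/\delta^2$ indices $n\in I_j$ satisfy $\max_{n\le i<n+m}\|\Delta_i\|\ge\delta/2$. The sum of $\gamma_n$ over these indices tends to $0$. The sum of $\gamma_n$ over the indices $n\in I_j$ with $\theta^n\omega\notin E$ is at most $\varepsilon\tau+o(1)$. At every other index, (3.7) and Lemma 3.4 give $d^w(e_n,S\cap B_M)\le\varepsilon$. The upper limit of the first sum is therefore at most $\varepsilon\tau(1+M)$, which proves the first claim.

By ergodicity, the variables $a-a\circ\theta$ with $a\in L^\infty(\Omega;H)$ are dense among the centered elements of $L^2(\Omega;H)$. Write $b-\mathsf Eb=a-a\circ\theta+r$ with $\mathsf E\|r\|\le\varepsilon$. By the window law, $r$ contributes at most $M\tau\varepsilon+o(1)$ to the second sum. Summation by parts bounds the remaining contribution by
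$$\|a\|_\infty\bigg(2M\gamma_{n_j}+\Big(D_j\sum_{I_j}\gamma_n^2\Big)^{1/2}\bigg)\to0.\qquad∎$$

**Theorem 3.14.** *In the setting of Problem 1.3, suppose that Assumption 3.9 holds, and let $(x_n)$ be generated by Algorithm 1.2.*

*(i) Suppose that $\dim H<\infty$ and that $C_k$ is bounded with positive probability. Then $Z\neq\varnothing$ and $d_Z(x_n-Y_n)\to0$ a.s. In particular, if Problem 1.3 has only one solution $Y^*$, then $x_n-Y_n^*\to0$ a.s.*

*(ii) Suppose that (3.9) holds and that, for some $\alpha>0$, every $g_k$ is $\alpha$-strongly convex. Then Problem 1.3 has a unique solution $Y^*$, and $\|x_n-Y^*_n\|\to0$ a.s.*

*(iii) Suppose that (3.9) holds and that $C_k$ is bounded with positive probability. Then a.s. the averages $t_n^{-1}\sum_{i<n}\gamma_ix_i$ are bounded, and each of their weak cluster points is the mean of a solution to Problem 1.3.*

*Proof.* The function $\Phi$ is continuous and convex. In (i) and (iii), $S$ is weakly compact, and in (ii), $\Phi$ is strongly convex. Thus $Z\ne\varnothing$. We use only countably many variables and values of $\tau\in\,]0,1]$, so we may argue on a single event of probability one.

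(i): *Step 1: boundedness.* By Lemma 3.12, $L$ and $1_{[k_0\in K_0]}$ obey the window law. From (3.7),
$$\|e_{n+1}\|\le(1+2\beta\gamma_n)\|e_n\|+\gamma_nL_n.$$
If $k_n\in K_0$, then $\|e_{n+1}\|\le2M_0$, because $x_{n+1}$ and $Y_{n+1}$ lie in $C_{k_n}$. Every late window contains such an index. Taking $\tau=1$ and iterating the inequality over two windows gives (3.10) with $M=(2M_0+2\mathsf EL)e^{4\beta}+1$. Note that $S\subset B_M$.

*Step 2: $d_S(e_n)\to0$.* Let $\varepsilon>0$. By Lemma 3.11, for some $N$ the event
$$A=\Big[\sup_{x\in H,\,y\in\Xi}d_S(Q_Nx-Q_Ny)\le\varepsilon\Big]$$
has positive probability. Lemma 3.12(ii) applies to $1_A\circ\theta^{-N}$. Thus, for large $j$, there is $n'\in I_{j-1}$ with $\theta^{n'-N}\omega\in A$, and therefore
$$d_S(U_{n'-1}\cdots U_{n'-N}e_{n'-N})\le\varepsilon.$$
The operators $U_i$ are nonexpansive and fix $S$ pointwise. By (3.7), for $n\in I_j$,
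$$d_S(e_n)\le\varepsilon+\sum_{n'-N\le i<n}\gamma_i\Lambda_i\le\varepsilon+3\tau\lambda+o(1).$$
Since $\varepsilon$ and $\tau$ are arbitrary, the claim follows.

*Step 3: optimality.* Set $s_j=\operatorname{proj}_Se_{n_j}$, $z_j=\operatorname{proj}_Zs_j$, and $\rho_j=d_Z(s_j)$. By Step 2 and (3.11),
$$\max_{n_j\le n\le n_{j+1}}\|e_n-s_j\|\le\tau\lambda+o(1),\qquad\rho_{j+1}\le\rho_j+\tau\lambda+o(1).\tag{3.12}$$
By Lemma 3.12(iii), the functions $\sum_{I_j}\gamma_n\varphi_n$ converge to $\tau\Phi$ on a countable dense subset of the compact set $S$. They are equi-Lipschitzian on $S$, so the convergence is uniform.

Sum (3.8) over $I_j$ with $s=z_j$, and use (3.12) to replace $\varphi_n(e_n)$ by $\varphi_n(s_j)$. This gives
$$\rho_{j+1}^2\le\rho_j^2-2\tau\big(\Phi(s_j)-\min_S\Phi\big)+2\tau^2\lambda^2+o(1).$$
Let $\eta>0$. By compactness, there is $\kappa>0$ such that $\Phi(s)-\min_S\Phi\ge\kappa$ whenever $s\in S$ and $d_Z(s)\ge\eta$. Choose $\tau$ with $\tau\lambda^2\le\kappa/2$ and $\tau\lambda\le\eta$.

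For large $j$, if $\rho_j\ge\eta$, then $\rho_{j+1}^2\le\rho_j^2-\tau\kappa/2$. If $\rho_j<\eta$, then $\rho_{j+1}\le2\eta+o(1)$. Hence $\limsup\rho_j\le2\eta$, and (3.12) yields $\limsup d_Z(e_n)\le3\eta$. Since $\eta$ is arbitrary, (i) follows.

(ii): The set $Z$ is a singleton. Replacing $Y$ by $Y^*$, we may assume that $Z=\{0\}$. By Fermat's rule and (F5), there is a measurable $b\in\partial\varphi(0)$ such that $\langle\mathsf Eb,s\rangle\ge0$ for all $s\in S$. Moreover, $\|b\|\le L$. With $W_n=\|e_n\|^2$, strong convexity gives
$$\varphi_n(e_n)\ge\langle b_n,e_n\rangle+\frac\alpha2W_n.\tag{3.13}$$
Inserting this in (3.8) and using Young's inequality, we get for large $n$
$$W_{n+1}\le(1-\alpha\gamma_n/4)W_n+3\gamma_nL_n^2/\alpha.$$
The square of $L$ obeys the window law by Lemma 3.12(i). Iterating over windows with $\tau=1$ therefore proves (3.10) for some constant $M$.

The function $\langle\mathsf Eb,\cdot\rangle$ is uniformly continuous on $(B_M,\|\cdot\|_w)$. So, for every $\varepsilon>0$, there is $C_\varepsilon$ such that
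$$(\forall u\in B_M)\quad\langle\mathsf Eb,u\rangle\ge-\varepsilon-C_\varepsilon\,d^w(u,S\cap B_M).$$
Lemma 3.13 then gives $\liminf_j\sum_{I_j}\gamma_n\langle b_n,e_n\rangle\ge0$ for every $\tau$. By (3.8) and (3.13),
$$W_{n_{j+1}}\le W_{n_j}-\alpha\sum_{I_j}\gamma_nW_n+o(1).$$
By (3.11), $W_{n'}\le W_n+2M\lambda\tau+o(1)$ for $n_j\le n\le n'\le n_{j+1}$. Consequently,
$$(1+\alpha\tau)W_{n_{j+1}}\le W_{n_j}+2\alpha M\lambda\tau^2+o(1).$$
Thus $\limsup_jW_{n_j}\le2M\lambda\tau$, and so $\limsup_nW_n\le4M\lambda\tau$. Let $\tau\downarrow0$.

(iii): Step 1 above remains valid by Lemma 3.12(i), so (3.10) holds. Take $\tau=1$ and set $\bar e_n=t_n^{-1}\sum_{i<n}\gamma_ie_i$. The window law for $\|Y\|$ and for the coordinates of $Y$ shows that $t_n^{-1}\sum_{i<n}\gamma_iY_i\rightharpoonup\mathsf EY$. Also, $\max_{n\in I_j}\|\bar e_n-\bar e_{n_j}\|\to0$. It therefore suffices to prove that every weak cluster point $v$ of $(\bar e_{n_j})$ lies in $Z$.

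Lemma 3.13 and the convexity of $d^w(\cdot,S)$ give $v\in S$. Summing (3.8) with $s\in Z$, we obtain
$$\limsup_j\frac1{t_{n_j}}\sum_{i<n_j}\gamma_i\varphi_i(e_i)\le\min_S\Phi.$$
For each $u$ in a countable dense subset of $H$, choose a measurable $b\in\partial\varphi(u)$. Then $\varphi_i(e_i)\ge\varphi_i(u)+\langle b_i,e_i-u\rangle$. Lemmas 3.12(i) and 3.13 yield
$$\Phi(u)+\langle\mathsf Eb,v-u\rangle\le\min_S\Phi.$$
Since $\|\mathsf Eb\|\le\mathsf EL+2\beta\|u\|$, letting $u\to v$ gives $v\in Z$. ∎

The following two examples show the limits of Theorem 3.14. In both, $h_k=0$.

**Example 3.15.** For every sequence of steps allowed by Assumption 3.9, the distance statement in (i) cannot be improved to the convergence of $(x_n-Y_n)$.

In $\mathbb R^2$, let $g_k(a,b)=b$ and define the decreasing sets
$$C_j=\big\{(a,b)\in[-1,1]^2:b\ge-4^{-j}(2+(-1)^ja)\big\},\qquad j\ge1.$$
They all contain $0$, so we take $Y=0$. Set $\mu_1=\delta_1$ and suppose that $\mu_j$ has support $\{1,\ldots,j\}$. Under $\mu_j$, the iterates converge a.s. to $((-1)^j,-3\cdot4^{-j})$ by (i).

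Choose $N_j>N_{j-1}$, with $N_0=0$, such that the first coordinate of $(-1)^jx_{N_j}$ exceeds $1/2$ with probability at least $1-2^{-j}$. Set $\varepsilon_j=2^{-j}/N_j$ and $\mu_{j+1}=(1-\varepsilon_j)\mu_j+\varepsilon_j\delta_{j+1}$. The limit $\mu$ is within total variation distance $2^{1-j}/N_j$ of $\mu_j$. Under $\mu$, the $j$th event therefore has probability at least $1-3\cdot2^{-j}$. By the Borel–Cantelli lemma, $(x_n)$ diverges a.s.

**Example 3.16.** Let $(\gamma_n)$ be a nonincreasing sequence allowed by Assumption 3.9, with $\sup n\gamma_n=\infty$. Then the convergence in (ii) fails for some problem in $H=\ell^2$ with $g_k=\|\cdot\|^2/2$.

For $j\ge1$, choose $N_j$ with $\gamma_{N_j}\le2^{-j-1}$ and $N_j\gamma_{N_j}\ge4^j$. Set $r_j=\lceil1/\gamma_{N_j}\rceil\le2N_j/4^j$. Draw the hyperplane $\{x^{(j)}=0\}$ with probability $1/r_j$ and the hyperplane $\{x^{(j)}=1\}$ with probability $2^{-j}/r_j$. Assign the remaining probability to the set $H$.

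Let $Y^{(j)}$ be the value most recently imposed on coordinate $j$. Then $\mathsf E\|Y\|^2\le\sum2^{-j}$, and $Y$ is the only stationary orbit.

With probability tending to $1$, the hyperplane $\{x^{(j)}=1\}$ is drawn at some time in $[N_j/4,N_j/2[$. After the first such time, neither hyperplane of index $j$ is drawn for $r_j$ steps with probability at least $(1-2/r_j)^{r_j}\to e^{-2}$. For large $j$, at the end of these steps we have $Y_n^{(j)}=1$ and $0\le x_n^{(j)}\le e^{-1}$. Hence $\limsup\|x_n-Y_n\|\ge1-e^{-1}$ with probability at least $e^{-2}$.

## 4. Application to nonseparable classification problems

The hard margin classifier is the solution to a program that becomes infeasible when the data are not separable.

**Problem 4.1.** Let $(a_k,\eta_k)_{k\in K}$ be a finite family in $(\mathbb R^N\smallsetminus\{0\})\times\{-1,1\}$, let $\mu$ be uniform on $K$, and set $C_k=\{x:\eta_k\langle x,a_k\rangle\ge1\}$. The aim is to minimize $\|x\|^2/2$ over $\bigcap_kC_k$, which may be empty.

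Here Algorithm 1.2 is the passive-aggressive update of [9] combined with weight decay.

**Proposition 4.2.** *In the setting of Problem 4.1, let $x_0\in\mathbb R^N$ and iterate*
$$v_n=\frac n{n+1}x_n,\qquad x_{n+1}=v_n+\frac{(1-\eta_{k_n}\langle v_n,a_{k_n}\rangle)_+}{\|a_{k_n}\|^2}\,\eta_{k_n}a_{k_n}.$$
*There is a unique stationary orbit $Y^*$ of $(\operatorname{proj}_{C_k})$ with least second moment. Almost surely, $x_n-Y_n^*\to0$ and $n^{-1}\sum_{i<n}x_i\to\mathsf EY^*$. If $\bigcap_kC_k\ne\varnothing$, then $Y^*$ is the hard margin classifier.*

*Proof.* In a Euclidean space, every sequence of successive projections onto members of a finite family of affine hyperplanes is bounded [1]. A projection onto $C_k$ either fixes a point or projects it onto the boundary hyperplane. Hence $(Q_n0)$ is bounded for every $\omega$, and Proposition 3.3 provides a stationary orbit $Y$.

For the same reason, $\sup_{n\ge0}\|Y_n\|$ is a.s. finite. It is constant by (F1), so $Y$ is bounded. Apply Theorem 3.14(ii) with $g_k=\|\cdot\|^2/2$, $h_k=0$, and $\gamma_n=1/(n+1)$, and then Birkhoff's theorem. In the feasible case, the stationary orbits are the points of $\bigcap_kC_k$. ∎

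## 5. Application to inconsistent convex feasibility problems

We conclude with unrelaxed random projections. For inconsistent families, [13] gives convergence in distribution in Euclidean spaces. The first assertion below is the random counterpart of the theorem of [12].

Cycles of three or more sets admit no universal variational characterization [2]. The second assertion shows that the mean of a stationary orbit is nevertheless an approximate least squares solution, with a factor independent of the number of sets.

**Proposition 5.1.** *Let $(C_k)_{k\in K}$ be a measurable family of nonempty closed convex subsets of $H$ such that $C_k$ is bounded with positive probability. Let $x_0\in H$ and iterate $x_{n+1}=\operatorname{proj}_{C_{k_n}}x_n$. Then stationary orbits exist, and each such orbit $Y$ has the following properties.*

*(i) The sequence $(x_n-Y_n)$ converges weakly a.s. to an $S$-valued random variable, and $(x_{n+1}-x_n)-(Y_{n+1}-Y_n)\to0$ strongly a.s.*

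*(ii) Set $\Theta(x)=\int_Kd_{C_k}^2(x)\,\mu(dk)$. If $\Theta(0)<\infty$, then*
$$\Theta(\mathsf EY)\le\mathsf E\|Y_1-Y_0\|^2\le4\inf_H\Theta.$$

*Proof.* Existence and (i) follow from Proposition 3.3, Theorem 3.6(iii), and (3.3).

(ii): By (3.6) with $\ell_k=d_{C_k}(0)$, $Y$ is square integrable. Set $r=Y_0-Y_1$. Independence and Jensen's inequality give $\Theta(\mathsf EY)\le\mathsf E\Theta(Y)=\mathsf E\|r\|^2$.

Let $x\in H$. The projection inequality yields $\langle r,Y_1-x\rangle\ge-\|r\|\,d_{C_{k_0}}(x)$. By stationarity and the Cauchy–Schwarz inequality,
$$0=\mathsf E\|Y_0-x\|^2-\mathsf E\|Y_1-x\|^2\ge\mathsf E\|r\|^2-2\sqrt{\mathsf E\|r\|^2\,\Theta(x)}.$$
Hence $\mathsf E\|r\|^2\le4\Theta(x)$. ∎

Weak convergence in (i) cannot be replaced by strong convergence. Add a large ball to the two sets of Hundal [14] and start at a term of his alternating sequence. The random iterates a.s. run through that sequence with repetitions, so they do not converge in norm.

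For two sets, Problem 1.3 can be written out explicitly.

**Example 5.2.** Let $K=\{1,2\}$ with positive weights $\mu_1$ and $\mu_2$, let $C_1$ be bounded, and let $h_k=0$ and $g_k=g$. Let $v$ be the element of least norm in $C_2-C_1$. For $a\in C_1\cap(C_2-v)$, we have $\operatorname{proj}_{C_2}a=a+v$ and $\operatorname{proj}_{C_1}(a+v)=a$. Thus $Y_n=a+1_{[k_{n-1}=2]}v$ is a stationary orbit. By Proposition 3.3, every stationary orbit has this form, and Problem 1.3 becomes
$$\underset{a\in C_1\cap(C_2-v)}{\text{minimize}}\ \ \mu_1g(a)+\mu_2g(a+v).$$
Suppose that $g$ is strongly convex and that $\gamma_n=1/(n+1)$. If $a^*$ is the minimizer, Theorem 3.14(ii) gives $x_n-1_{[k_{n-1}=2]}v\to a^*$ strongly a.s. The algorithm thus selects the best approximation pair of least average cost.

## References

1. R. Aharoni, P. Duchet, and B. Wajnryb, Successive projections on hyperplanes, *J. Math. Anal. Appl.* 103 (1984).
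2. J.-B. Baillon, P. L. Combettes, and R. Cominetti, There is no variational characterization of the cycles in the method of periodic projections, *J. Funct. Anal.* 262 (2012).
3. H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.
4. P. Bianchi, Ergodic convergence of a stochastic proximal point algorithm, *SIAM J. Optim.* 26 (2016).
5. P. Bianchi and W. Hachem, Dynamical behavior of a stochastic forward-backward algorithm using random monotone operators, *J. Optim. Theory Appl.* 171 (2016).
6. P. L. Combettes and J. I. Madariaga, A geometric framework for stochastic iterations, arXiv:2504.02761.
7. D. Coronel, A. Navas, and M. Ponce, On bounded cocycles of isometries over minimal dynamics, *J. Mod. Dyn.* 7 (2013).
8. D. Cortild, C. Cartis, and J. Peypouquet, Stochastic Krasnoselskii–Mann iterations: Convergence without uniformly bounded variance, arXiv:2604.22581.
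9. K. Crammer, O. Dekel, J. Keshet, S. Shalev-Shwartz, and Y. Singer, Online passive-aggressive algorithms, *J. Mach. Learn. Res.* 7 (2006).
10. P. Diaconis and D. Freedman, Iterated random functions, *SIAM Rev.* 41 (1999).
11. M. Edelstein, The construction of an asymptotic center with a fixed-point property, *Bull. Amer. Math. Soc.* 78 (1972).
12. L. G. Gubin, B. T. Polyak, and E. V. Raik, The method of projections for finding the common point of convex sets, *USSR Comput. Math. Math. Phys.* 7 (1967).
13. N. Hermer, D. R. Luke, and A. Sturm, Nonexpansive Markov operators and random function iterations for stochastic fixed point problems, *J. Convex Anal.* 30 (2023).
14. H. S. Hundal, An alternating projection that does not converge in norm, *Nonlinear Anal.* 57 (2004).
15. H. J. Kushner and D. S. Clark, *Stochastic Approximation Methods for Constrained and Unconstrained Systems*, Springer, 1978.
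16. J. I. Madariaga, Convergence of the iterates of the stochastic proximal gradient method, arXiv:2604.13388.
17. A. Nedić, Random algorithms for convex minimization problems, *Math. Program.* 129 (2011).
18. N. Pischke, Weak convergence of the stochastic proximal point method in metric spaces, arXiv:2605.20805.
19. V. Strassen, The existence of probability measures with given marginals, *Ann. Math. Statist.* 36 (1965).
20. F. A. Valentine, A Lipschitz condition preserving extension for a vector function, *Amer. J. Math.* 67 (1945).
21. M. Wang and D. P. Bertsekas, Stochastic first-order methods with random constraint projection, *SIAM J. Optim.* 26 (2016).
22. I. Yamada, The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings, in *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, Elsevier, 2001.
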